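# Sample size as volatility: what the Sinkhorn bridge estimates in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn bridge estimates a Schrödinger bridge by solving one entropic transport problem on $n$ samples. In high dimensions, $n$ is usually far too small for the estimator to be consistent. We determine what it computes instead. For a log-concave source and an arbitrary target, drawing $n$ samples acts on the population problem like a budget of $\log n$ nats for each target point. At volatility $\varepsilon\ge0$, the two optimal values agree up to a relative error $O(\log\log n/\log n)$, which is optimal, and an additive error $O(\varepsilon\log\log n)$. The constants are universal. The budget raises the volatility of the coupling. For concentrated targets, the estimator follows the Schrödinger coupling at volatility $\max(\varepsilon,\varepsilon_n)$, where $\varepsilon_n$ makes the mutual information equal to $\log n$. For arbitrary marginals and reference processes, we prove a corresponding law with a capacity constraint. As a by-product, we find the sharp constant for the Wasserstein convergence of the empirical measure of Brownian motion.

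## 1 Introduction

Many methods for generating data or inferring trajectories begin by coupling two samples. The coupling is usually computed by optimal transport, with or without entropic regularization, and is then treated as a proxy for the coupling of the two populations.

Schrödinger bridges are a clear example. The bridge from $\mu$ to $\nu$ at volatility $\varepsilon$ draws its endpoints from the entropic optimal coupling and joins them by a Brownian bridge. Pooladian and Niles-Weed (2025) replace $\nu$ by an empirical measure $\nu_n$. The result, which they call the *Sinkhorn bridge*, is a diffusion with an explicit drift. They prove that it converges to the true bridge. For a target of intrinsic dimension $\mathsf k$, their bound contains the term $\varepsilon^{-\mathsf k/2-1}n^{-1/2}$.

For small $\varepsilon$, such a bound needs $n$ to be exponential in the dimension. The method is used with far fewer samples: one of their experiments has $n=4096$ in dimension $64$. In this range the estimator need not be close to the true bridge, and convergence rates do not say what it is close to. This paper answers that question.

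#### Contributions

Let $V_n$ be the expected amount by which the optimal empirical coupling improves on the independent coupling. Let $S(R)$ be the largest improvement available in the *population* problem, among couplings that satisfy

$$\mathrm{KL}\big(\pi(\cdot\mid y)\,\|\,\mu\big)\le R\qquad\text{for every target point }y .$$

Our main result (Theorem 4.1) states that, for every log-concave $\mu$, every $\nu$ with two moments, and every $\varepsilon\ge0$,

$$\Big(1-C\,\frac{\log\log n}{\log n}\Big)S(\log n)-C\varepsilon\log\log n\ \le\ V_n\ \le\ S(\log n).$$

The constant $C$ is universal. The bound is two-sided for each individual pair of marginals, covers one or two samples, and includes unregularized transport. The order of its relative error cannot be improved.

The result also identifies the paths. The coupling that attains $S(\log n)$ has Gibbs form, with a *local volatility* $\theta(y)\ge\varepsilon$ in place of $\varepsilon$. When the problem is undersampled, the Sinkhorn bridge lies on average within $O(\log\log n)$ nats of the process built on this coupling (Theorem 4.4). This should be compared with the $\log n$ nats that a path carries about its endpoint.

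If the source is strongly log-concave and the target satisfies a Poincaré inequality, a single volatility suffices (Theorem 4.6). Let $\varepsilon_n$ be the volatility at which the Schrödinger coupling has mutual information $\log n$. Then Sinkhorn's algorithm at volatility $\varepsilon$ estimates the Schrödinger coupling at volatility $\varepsilon\vee\varepsilon_n$. In particular, an *unregularized* optimal matching between high-dimensional samples is approximately an *entropic* coupling of the populations. For two standard Gaussians on $\mathbb R^d$,

$$\varepsilon_n=\frac{n^{-2/d}}{\sqrt{1-n^{-2/d}}}.$$

The information law can fail without log-concavity. We prove that a capacity law holds instead, for all marginals and all reference processes with integrable cost (Proposition 4.2). Statistical guarantees for other reference processes are among the open questions of Pooladian and Niles-Weed.

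**Outline.** Section 2 gives background, and Section 3 introduces the information-limited bridge. Section 4 states the results and explains how they fit together. Section 5 contains examples. The remaining proofs are in the appendices.

#### Notation

We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. For a coupling $\pi$, we let $\pi_y$ be the conditional law of $x$ given $y$, and $I(\pi)$ the relative entropy of $\pi$ with respect to the product of its marginals. We abbreviate $K(\rho)=\mathrm{KL}(\rho\|\mu)$. Throughout, $n\ge16$ and $L=\log n$. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

### 1.1 Related work

**On Schrödinger bridges and entropic transport.** Maeda, Yao and Nitanda (2025) extend the analysis of the Sinkhorn bridge to two samples. Bounds for the static problem were obtained by Stromme (2023), Groppe and Hundrieser (2024), Rigollet and Stromme (2025), and González-Sanz, Nutz and Stromme (2026). These works bound the distance to the population solution, with constants that are exponential in a dimension or in $1/\varepsilon$. The preprint *Minimax estimation in entropic optimal transport* (2026) shows that the coupling density cannot be estimated uniformly when $\varepsilon$ decreases too quickly. Our results describe the estimator in the range where it is inconsistent.

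For diffusion models, Biroli et al. (2024) explain the collapse onto training points through the random energy model of Derrida (1981). The formula $\varepsilon\vee\varepsilon_n$ describes a freezing transition of that kind, here under two marginal constraints.

**On constrained transport and source coding.** The population problems we use are known. Capacity constraints were studied by Korman and McCann (2015), and mutual information constraints by Bai, Wu and Özgür (2023). Pointwise entropy constraints were proposed as a regularizer by Van Assel et al. (2023).

For product measures, the correspondence between $n$ random points and $\log n$ nats is classical. See Cuff (2013) for soft covering, Saldi, Linder and Yüksel (2015) for coding with a prescribed output law, and Zhang, Yang and Wei (1997) for logarithmic redundancy. Without product structure, Li and El Gamal (2018) obtain logarithmic redundancy for variable-length codes, and Elkayam and Feder (2020) give one-shot bounds for fixed-length codes. Liu (2025) compares Gaussian transport values with rate–distortion integrals, up to constant factors. Our setting has no product structure, requires each sample to receive mass exactly $1/n$, and retains the sharp leading constant.

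## 2 Background

### 2.1 Entropic optimal transport

Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, let $c(x,y)=\frac12\|x-y\|^2$, and fix $\varepsilon\ge0$. The entropic transport cost is

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon I(\pi).$$

We translate $\mu$ and $\nu$ so that both are centered. Minimizing the cost is equivalent to maximizing the *gain*

$$J(\pi)=\int x\cdot y\,d\pi-\varepsilon I(\pi),$$

which vanishes at $\mu\otimes\nu$.

For $\theta>0$, let $\pi^\theta$ be the optimal coupling at regularization $\theta$, which we call the *Schrödinger coupling*. Put $U(\theta)=\int x\cdot y\,d\pi^\theta-\theta I(\pi^\theta)$. The density of $\pi^\theta$ with respect to $\mu\otimes\nu$ is $\exp((x\cdot y-f(x)-g(y))/\theta)$, where $f$ and $g$ are integrable (Nutz, 2021). Taking logarithms shows that every $\pi\in\Pi(\mu,\nu)$ with $I(\pi)<\infty$ satisfies

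$$J(\pi)=U(\theta)+(\theta-\varepsilon)I(\pi)-\theta\,\mathrm{KL}(\pi\|\pi^\theta).\tag{1}$$

The function $\theta\mapsto I(\pi^\theta)$ is nonincreasing and tends to zero at infinity. It is also continuous. Indeed, if $\theta_k\to\theta$, then $\pi^{\theta_k}$ is a maximizing sequence at regularization $\theta$, so it converges to $\pi^\theta$ in relative entropy. The marginals are fixed, so $\int x\cdot y\,d\pi^{\theta_k}$ converges, and hence so does $I(\pi^{\theta_k})$.

### 2.2 The Sinkhorn bridge

Let $\nu_n$ be the empirical measure of independent samples $Y_1,\dots,Y_n\sim\nu$. Let $\mu_m$ be an independent empirical measure of $\mu$, with $n\le m\le\infty$ and $\mu_\infty=\mu$. Let $\hat\pi$ be a measurably chosen maximizer of $J$ over $\Pi(\mu_m,\nu_n)$. Define

$$V_n=\mathbb E J(\hat\pi)=\iint c\,d\mu\,d\nu-\mathbb E\,\mathrm{OT}_\varepsilon(\mu_m,\nu_n),\qquad \bar\pi=\mathbb E\hat\pi\in\Pi(\mu,\nu).$$

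Comparison with the independent coupling gives $V_n\ge0$. The average $\bar\pi$ is the coupling on which minibatch methods are trained (Tong et al., 2024).

For a coupling $\pi$, let $\mathsf P[\pi]$ be the mixture of Brownian bridges of volatility $\varepsilon$ with endpoint law $\pi$. For $\varepsilon=0$ the bridges are line segments. The Schrödinger bridge is $\mathsf P[\pi^\varepsilon]$. For $m=\infty$, the Sinkhorn bridge is $\hat{\mathsf P}=\mathsf P[\hat\pi]$ (Pooladian and Niles-Weed, 2025, Proposition 3.1).

We write $\mathsf P_{|y}$ for a path law conditioned to end at $y$. The chain rule gives

$$\mathrm{KL}\big(\mathsf P[\pi]_{|y}\,\|\,\mathsf P[\pi']_{|y}\big)=\mathrm{KL}(\pi_y\|\pi'_y).$$

Statements about conditional couplings are therefore statements about paths on all of $[0,1]$.

For $m=\infty$, the computation behind (1) also gives

$$V_n=U(\theta)+(\theta-\varepsilon)\,\mathbb E I(\hat\pi)-\theta\,\mathbb E\int\mathrm{KL}(\hat\pi_y\|\pi^\theta_y)\,d\nu_n(y).\tag{2}$$

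At $\theta=\varepsilon$, this says that the conditional relative entropy from the Sinkhorn bridge to the true bridge equals $(U(\varepsilon)-V_n)/\varepsilon$. The same bias appears in Proposition 4.2 of Pooladian and Niles-Weed.

### 2.3 Other reference processes

A reference process with transition density $e^{-c(x,y)/\varepsilon}$ leads to the same problem with the cost $c$. For any $c\in L^1(\mu\otimes\nu)$ on a product of Polish spaces, we define $J$ and $V_n$ by replacing $x\cdot y$ with

$$h(x,y)=-c(x,y)+\int c(x,\cdot)\,d\nu+\int c(\cdot,y)\,d\mu-\iint c\,d\mu\,d\nu .$$

This function has mean zero in each variable. Identities (1) and (2) remain valid whenever the Schrödinger potentials are integrable. Only Proposition 4.2 is stated in this generality.

## 3 The information-limited bridge

Each sample point receives mass $1/n$, so the density of $\hat\pi$ with respect to $\mu_m\otimes\nu_n$ is at most $n$. Averaging, and using the joint convexity of relative entropy, we obtain

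$$\bar\pi\le n\,\mu\otimes\nu,\qquad J(\bar\pi)\ge V_n .\tag{3}$$

This suggests three population problems, each posed over $\pi\in\Pi(\mu,\nu)$:

$$\begin{aligned}
\mathrm{Cap}(N)&=\sup\{J(\pi):\ \pi\le N\,\mu\otimes\nu\},\\
S(R)&=\sup\{J(\pi):\ K(\pi_y)\le R\ \text{ for $\nu$-a.e. }y\},\\
A(R)&=\sup\{J(\pi):\ I(\pi)\le R\}.
\end{aligned}$$

The functions $S$ and $A$ are concave and nondecreasing, and they vanish at zero. By (3),

$$V_n\le\mathrm{Cap}(n)\le S(L)\le A(L).\tag{4}$$

Our task is to reverse these three inequalities.

We will work with the dual of the second problem. Suppose $\mu$ is log-concave, and define

$$H_R(\phi,y)=\sup_{K(\rho)\le R}\Big\{\int\big(x\cdot y-\phi(x)\big)\,d\rho(x)-\varepsilon K(\rho)\Big\},\qquad D_R(\phi)=\int\phi\,d\mu+\int H_R(\phi,y)\,d\nu(y).$$

Since $\mu$ has an exponential moment, the first moment of $\rho$ is bounded on $\{K\le R\}$. So for $\phi$ of linear growth, $H_R(\phi,\cdot)$ is convex, Lipschitz, and at least $-\int\phi\,d\mu$. Taking $\rho=\pi_y$ gives $S(R)\le D_R(\phi)$. Hence

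$$S(R)\le D^\star(R):=\inf\{D_R(\phi):\ \phi\text{ convex and Lipschitz}\}.$$

The next proposition shows that the budget acts by raising the volatility.

**Proposition 3.1.** *Let $\mu$ be log-concave, let $\nu$ have bounded support, and let $R>0$. Then $S(R)$ is attained, and $S(R)=D_R(\phi)$ for some convex Lipschitz function $\phi$. There is a bounded measurable function $\theta\ge\varepsilon$ such that, for every maximizer $\pi$ and $\nu$-a.e. $y$:*

1. *if $\theta(y)>0$, then $\pi_y(dx)\propto\exp\big((x\cdot y-\phi(x))/\theta(y)\big)\,\mu(dx)$;*
2. *if $\theta(y)>\varepsilon$, then $K(\pi_y)=R$;*
3. *every $\rho$ with $K(\rho)\le R$ satisfies, with the convention $0\cdot\infty=0$,*
$$\int(x\cdot y-\phi)\,d\rho-\varepsilon K(\rho)\le H_R(\phi,y)-\theta(y)\,\mathrm{KL}(\rho\|\pi_y).$$

*Moreover, $\int\theta\,d\nu\ge\varepsilon+(S(2R)-S(R))/R$.*

We call $\theta$ the *local volatility*. For a maximizer $\pi$, we call $\mathsf P[\pi]$ the *information-limited bridge* with budget $R$.

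## 4 Main results and proof sketch

Omitted proofs are in Appendix B.

### 4.1 The value of $n$ samples

**Theorem 4.1.** *Let $\mu$ be log-concave, let $\nu\in\mathcal P_2(\mathbb R^d)$, and let $\varepsilon\ge0$ and $n\le m\le\infty$. For every $R\in[0,L]$,*

$$V_n\ge(1-C\delta)\,S(R)-C\varepsilon\log L,\qquad\text{where }\delta=(L^2e^R/n)^{1/3}.\tag{5}$$

*In particular,*

$$0\le S(L)-V_n\lesssim\Big(\varepsilon+\frac{S(L)}{L}\Big)\log L .\tag{6}$$

The proof has a probabilistic step and a geometric step. The first uses no geometry.

**Proposition 4.2 (Any reference process).** *In the setting of Section 2.3, for every $N\ge1$,*

$$(1-C\eta)\,\mathrm{Cap}(N)-C\eta\varepsilon\le V_n\le\mathrm{Cap}(n),\qquad\text{where }\eta=10\sqrt{NL/n}.$$

To prove it, we evaluate a bounded population density on the sample and repair its marginals by an additive correction. The correction is linear, so its effect on $\int h$ can be computed exactly in expectation. This makes the error relative to the gain, which in high dimensions can be much smaller than the cost.

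The second step turns a bound on entropy into a bound on the density.

**Proposition 4.3.** *Let $\mu$ be log-concave, let $R\ge0$ and $\delta>0$, and put $b=e^2(R+2)$. Then*

$$D^\star(R)\le(1+\delta)\,\mathrm{Cap}\big(1+be^R/\delta\big)+\varepsilon\log b .$$

The usual approach would truncate the density of a coupling. The log-density typically fluctuates by $\sqrt R$ or more, so truncation loses that many nats. We argue in the dual instead, where the source marginal is no longer constrained. The potential $\phi$ can be taken convex, so $x\mapsto x\cdot y-\phi(x)$ is concave. By Lemma C.1, any measure $\rho$ can then be replaced by the restriction of $\mu$ to a superlevel set of this function, at a price of only $\log b$ nats.

*Proof of Theorem 4.1.* Let $\delta$ be as in (5). We claim that

$$V_n\ge(1-C\delta)\,D^\star(R)-C\varepsilon\log L .\tag{7}$$

This is trivial unless $\delta$ is smaller than a universal constant. In that case $N=1+be^R/\delta$ satisfies $NL/n\lesssim\delta^2$, and the two propositions give (7). Since $S\le D^\star$, we obtain (5).

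For (6), take $R=L-5\log L$, so that $\delta=1/L$. Concavity gives $S(R)\ge(R/L)S(L)$, and (6) follows from (4) and (5). If this $R$ is not positive, (6) already follows from $V_n\ge0$. ∎

### 4.2 From values to paths

**Theorem 4.4.** *Let $\mu$ be log-concave and let $\nu$ have bounded support. Let $\mathsf Q=\mathsf P[\pi]$ be the information-limited bridge with budget $\log n$, and let $\theta$ be its local volatility. The one-sample Sinkhorn bridge satisfies*

$$\mathbb E\,\frac1n\sum_{j=1}^n\theta(Y_j)\,\mathrm{KL}\big(\hat{\mathsf P}_{|Y_j}\,\|\,\mathsf Q_{|Y_j}\big)\lesssim\Big(\varepsilon+\frac{S(L)}L\Big)\log\log n .$$

*For every $m\ge n$, the same bound holds for $\int\theta(y)\,\mathrm{KL}(\bar\pi_y\|\pi_y)\,d\nu(y)$.*

*Proof.* When $m=\infty$, we have $K(\hat\pi_{Y_j})\le L$ and $\frac1n\sum_j\hat\pi_{Y_j}=\mu$. Apply part 3 of Proposition 3.1 to $\rho=\hat\pi_{Y_j}$, average over $j$, and take expectations. The left side of the theorem is then at most $D_L(\phi)-V_n=S(L)-V_n$, and (6) applies. For the second claim, take $\rho=\bar\pi_y$ and use (3). ∎

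Call the problem *undersampled* if $S(2L)\ge(1+a)S(L)$ for a constant $a\in(0,1]$. Informally, squaring the sample size would still improve the gain by a fixed factor. Proposition 3.1 then gives $\varepsilon+S(L)/L\le a^{-1}\int\theta\,d\nu$. So the $\theta$-weighted average of the relative entropies is $O(a^{-1}\log\log n)$.

For $\varepsilon=0$ and an absolutely continuous source, $\hat\pi_{Y_j}$ is the normalized restriction of $\mu$ to a Laguerre cell. This cell depends on the whole sample. The theorem says that, up to $O(\log\log n)$ nats on average, it is a Gibbs measure determined by $Y_j$ alone.

### 4.3 Application: a single effective volatility

We now reverse the last inequality in (4), under the following assumption.

**(A)** The source $\mu$ is $\sigma^{-2}$-strongly log-concave, and $\mathrm{Var}_\nu(f)\le\omega^2$ for every $1$-Lipschitz function $f$.

The condition on $\nu$ follows from a Poincaré inequality with constant $\omega^2$. It allows singular targets, such as Lipschitz images of a Gaussian.

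For $R>0$, define

$$e(R)=\inf\{\theta>0:\ I(\pi^\theta)\le R\},\qquad\vartheta_R=\varepsilon\vee e(R),\qquad\varepsilon_n=e(\log n).$$

By (1), for every positive $\theta\ge\varepsilon$,

$$A(R)\le U(\theta)+(\theta-\varepsilon)R .\tag{8}$$

If $\vartheta_R>0$, then equality holds at $\theta=\vartheta_R$, and $\pi^{\vartheta_R}$ attains $A(R)$.

**Proposition 4.5.** *Under (A), if $\vartheta_{2R}>0$, then $A(R)\le D^\star(R)+4\sigma^2\omega^2/\vartheta_{2R}$.*

The proof replaces the local volatility by its median. The resulting loss at $y$ is the square of a Lipschitz function of $y$, which assumption (A) controls.

**Theorem 4.6.** *Assume (A) and $\vartheta_{2L}>0$. Put $\theta=\varepsilon\vee\varepsilon_n$ and*

$$\mathcal E=C\Big(\varepsilon+\frac{A(L)}L\Big)\log\log n+\frac{4\sigma^2\omega^2}{\vartheta_{2L}} .$$

*For every $m\ge n$,*

$$0\le J(\pi^\theta)-V_n\le\mathcal E,\qquad\mathrm{KL}(\bar\pi\|\pi^\theta)\le\mathcal E/\theta .$$

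*For $m=\infty$,*

$$\theta\,\mathbb E\,\frac1n\sum_{j=1}^n\mathrm{KL}\big(\hat{\mathsf P}_{|Y_j}\,\|\,\mathsf P[\pi^\theta]_{|Y_j}\big)+(\theta-\varepsilon)\,\mathbb E\big[\log n-I(\hat\pi)\big]\le\mathcal E .\tag{9}$$

*Proof.* We have $J(\pi^\theta)=A(L)\ge V_n$. Take $R=L-5\log L$, which we may again assume to be positive. Combine (7), Proposition 4.5, the bound $A(R)\ge(R/L)A(L)$, and $\vartheta_{2R}\ge\vartheta_{2L}$. This gives $A(L)-V_n\le\mathcal E$.

By (1), (3) and the equality case of (8), we have $\theta\,\mathrm{KL}(\bar\pi\|\pi^\theta)\le A(L)-V_n$. By (2), the left side of (9) equals $A(L)-V_n$. ∎

The quantity $\log n-I(\hat\pi)$ is the average entropy of the weights that the Sinkhorn drift places on the $n$ samples at time zero. The next corollary makes the bounds explicit for a Gaussian source.

**Corollary 4.7.** *Let $\mu=\mathcal N(0,I_d)$ and $\nu=T_\sharp\mu$. Suppose that $T$ is $1$-Lipschitz and that $\int z\cdot T(z)\,d\mu\ge ad$ for some $a\in(0,1]$. If $\log n\le a^2d/64$, then*

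$$a^2\sqrt{d/\log n}\lesssim\varepsilon_n\lesssim\sqrt{d/\log n},$$

*and for every $\varepsilon\ge0$ the one-sample Sinkhorn bridge satisfies*

$$\mathbb E\,\frac1n\sum_{j=1}^n\mathrm{KL}\big(\hat{\mathsf P}_{|Y_j}\,\|\,\mathsf P[\pi^{\varepsilon\vee\varepsilon_n}]_{|Y_j}\big)\lesssim a^{-2}\log\log n .$$

*The same bound holds for $\mathrm{KL}(\bar\pi\|\pi^{\varepsilon\vee\varepsilon_n})$ for every $m\ge n$. If $m=\infty$ and $\varepsilon\le\varepsilon_n/2$, it also holds for $\mathbb E[\log n-I(\hat\pi)]$.*

Thus, lowering $\varepsilon$ below $\varepsilon_n$ reduces the noise in the paths but leaves their endpoint coupling essentially unchanged. For $\varepsilon\le\varepsilon_n/2$, the starting point already determines the terminal sample up to $O(a^{-2}\log\log n)$ nats.

## 5 Examples

### 5.1 The Gaussian case

Let $\mu=\nu=\mathcal N(0,\mathrm{diag}(\lambda_j))$. Then $\pi^\theta$ is a product of bivariate Gaussians whose correlations $r_j$ satisfy

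$$\frac{r_j}{1-r_j^2}=\frac{\lambda_j}\theta,\qquad I(\pi^\theta)=-\frac12\sum_j\log(1-r_j^2),\qquad\int x\cdot y\,d\pi^\theta=\sum_j\lambda_jr_j .\tag{10}$$

Taking $\lambda_j=1$ gives the formula for $\varepsilon_n$ in the introduction. As an indication of scale, $\varepsilon_n\approx1.6$ for $d=64$ and $n=4096$, and $\varepsilon_n\approx12$ for $d=3072$ and $n=50{,}000$.

Since Theorem 4.1 is dimension-free, it also gives sharp constants in infinite dimensions.

**Corollary 5.1.** *Let $\mu$ be the Wiener measure on $L^2[0,1]$. Then*

$$\mathbb E\,W_2^2(\mu,\mu_n)\sim\frac{2M^2}{\pi^2\log n},\qquad M=\int_0^1\sqrt{\frac r{1-r^2}}\,dr=1.1981\ldots$$

*The same asymptotics hold for two independent empirical measures of size $n$.*

The order of this error is known (Boissard and Le Gouic, 2014). The best $n$-point approximation of $\mu$ has squared error asymptotic to $2/(\pi^2\log n)$ (Luschgy and Pagès, 2004). A random sample is therefore worse in $W_2$ by exactly the factor $M$, which is the arithmetic–geometric mean of $1$ and $\sqrt2$.

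### 5.2 Sharpness

In both examples below, $\varepsilon=0$ and $\nu$ is uniform on the coordinate vectors $e_1,\dots,e_d$, translated to have mean zero. We fix $n$ and let $d\to\infty$.

**The error in (6) has the right order.** Let $\mu=\mathcal N(0,I_d)$. Given $x$, choose $e_i$ with probability proportional to $e^{sx_i}$. Put $F_d(s)=\mathbb E\log(\frac1d\sum_ie^{sX_i})$ for $X\sim\mu$. This coupling has gain $F_d'(s)$, and by symmetry $K(\pi_y)=sF_d'(s)-F_d(s)$ for every $y$.

The convex functions $F_d$ converge to $s^2/2$ by the law of large numbers, so their derivatives converge as well. Letting $s\uparrow\sqrt{2L}$ gives $\liminf_dS(L)\ge\sqrt{2L}$.

On the other hand, $V_n$ is at most the expected maximum of $n$ independent standard Gaussians. That maximum is $\sqrt{2L}\,\big(1-(\frac14+o(1))\frac{\log L}L\big)$ as $n\to\infty$.

**Log-concavity cannot be dropped.** Let $\mu=\nu$. Mix the identity coupling, with weight $L/\log d$, and the independent coupling. This gives $S(L)\ge(1-1/d)L/\log d$. However, $V_n\le\mathrm{Cap}(n)\le n/d$, so $V_n/S(L)\to0$.

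## 6 Conclusion

For a log-concave source, a sample of size $n$ acts on optimal transport as a budget of $\log n$ nats per target point. Where the budget binds, it raises the volatility of the coupling. This describes the Sinkhorn bridge, and empirical optimal transport, at sample sizes far below those needed for consistency. Three questions remain.

**Finer structure.** A relative entropy of order $\log\log n$ does not imply closeness in total variation. The random energy model suggests that, for $\varepsilon<\varepsilon_n$, the one-sample Sinkhorn weights have a Poisson–Dirichlet limit with parameter $\varepsilon/\varepsilon_n$. We have not proved this.

**Transport between two data sets.** When neither marginal is log-concave, only the capacity law is available. It would be useful to know which weaker conditions restore the Gibbs form.

**Choosing the volatility.** Under (A), $\varepsilon_n$ is the slope of a curve that approximates the unregularized gain as a function of $\log n$. This suggests estimating it by subsampling, a procedure we have not analyzed.

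## A Proofs for Section 3

We use the following minimax theorem (Fan, 1953). Suppose $F(\gamma,\psi)$ is concave and upper semicontinuous in $\gamma$ on a compact convex set, and convex in $\psi$ on a convex set. Then $\max_\gamma\inf_\psi F=\inf_\psi\max_\gamma F$.

For $\phi$ of linear growth and $\theta>0$, write

$$\psi_\theta(y)=\theta\log\int e^{(x\cdot y-\phi(x))/\theta}\,d\mu(x),\qquad\Gamma_y^\theta(dx)=e^{(x\cdot y-\phi(x)-\psi_\theta(y))/\theta}\,\mu(dx).$$

Let $\psi_0(y)$ be the $\mu$-essential supremum of $x\cdot y-\phi(x)$. If $\theta>0$, $\psi_\theta(y)<\infty$ and $K(\rho)<\infty$, then

$$\int(x\cdot y-\phi)\,d\rho-\varepsilon K(\rho)=\psi_\theta(y)+(\theta-\varepsilon)K(\rho)-\theta\,\mathrm{KL}(\rho\|\Gamma^\theta_y).\tag{11}$$

*Proof of Proposition 3.1.* Let $\|y\|\le B$ on the support of $\nu$.

**Multipliers.** The problem defining $H_R$ has one convex constraint, which $\rho=\mu$ satisfies strictly. Lagrange duality and the Gibbs variational formula give

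$$H_R(\phi,y)=\min_{\theta\ge\varepsilon}\{(\theta-\varepsilon)R+\psi_\theta(y)\}.\tag{12}$$

One minimizer is $\theta(y)=\varepsilon+\partial_R^+H_R(\phi,y)$, which is measurable in $y$. Since $\psi_\theta\ge-\int\phi\,d\mu$, both $\theta(y)$ and $\psi_{\theta(y)}(y)$ are bounded on the support of $\nu$.

**No duality gap.** Consider the densities $\gamma\ge0$ with $\int\gamma(\cdot,y)\,d\mu=1$ and $\int\gamma\log\gamma(\cdot,y)\,d\mu\le R$ for a.e. $y$. They form a convex, closed, uniformly integrable subset of $L^1(\mu\otimes\nu)$, which is therefore weakly compact. For $\phi\in B\|\cdot\|+L^\infty(\mu)$, put

$$F(\gamma,\phi)=\int\phi\,d\mu+\iint\gamma\,(x\cdot y-\phi-\varepsilon\log\gamma)\,d\mu\,d\nu .$$

The function $x\cdot y-\phi$ is bounded above. By Fatou's lemma and concavity, $F$ is weakly upper semicontinuous in $\gamma$. Its infimum over $\phi$ is the gain if the first marginal is $\mu$, and is $-\infty$ otherwise.

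The minimax theorem shows that $S(R)$ is attained. Since $\max_\gamma F(\gamma,\phi)\le D_R(\phi)$, it also shows that $S(R)=\inf_\phi D_R(\phi)$ over this class.

**Convex potentials suffice.** Fix such a $\phi$ and a number $s>0$. Put $t(y)=\theta(y)+s$ and $\psi(y)=\psi_{t(y)}(y)$. Define $\tilde\phi(x)$ by

$$\int\exp\Big(\frac{x\cdot y-\tilde\phi(x)-\psi(y)}{t(y)}\Big)\,d\nu(y)=1 .$$

This function is $B$-Lipschitz. It is convex, because its epigraph is a sublevel set of a jointly convex function. For each $x$, the value $\tilde\phi(x)$ minimizes $a\mapsto a+\int t\,e^{(x\cdot y-a-\psi)/t}\,d\nu$. By (12) and $\log u\le u-1$,

$$D_R(\tilde\phi)\le\int\tilde\phi\,d\mu+\int\big[(t-\varepsilon)R+\psi\big]\,d\nu+\iint t\,\big(e^{(x\cdot y-\tilde\phi-\psi)/t}-1\big)\,d\mu\,d\nu .$$

Replacing $\tilde\phi$ by $\phi$ can only increase the right side, and it makes the last integral vanish. Since $\psi_\theta$ is nonincreasing in $\theta$, we get $D_R(\tilde\phi)\le D_R(\phi)+sR$.

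**Attainment.** Take a minimizing sequence of convex $B$-Lipschitz functions vanishing at zero. A subsequence converges locally uniformly to some $\phi$. Integrals against each fixed $\rho$ converge by domination, so $H_R(\cdot,y)$ is lower semicontinuous along the subsequence. Fatou's lemma gives $D_R(\phi)=S(R)$.

**Conclusion.** Let $\theta$ be the multiplier for this $\phi$. Where $\theta(y)>0$, (11) and (12) give

$$\int(x\cdot y-\phi)\,d\rho-\varepsilon K(\rho)=H_R(\phi,y)-(\theta(y)-\varepsilon)(R-K(\rho))-\theta(y)\,\mathrm{KL}\big(\rho\|\Gamma_y^{\theta(y)}\big).$$

A maximizer $\pi$ has $J(\pi)=D_R(\phi)$, so $\pi_y$ attains $H_R(\phi,y)$ for a.e. $y$. Parts 1–3 follow from the last display. Where $\theta(y)=0$, part 3 is the definition of $H_R$.

Finally, (12) gives $S(2R)\le D_{2R}(\phi)\le S(R)+R\int(\theta-\varepsilon)\,d\nu$. ∎

## B Proofs for Sections 4 and 5

### B.1 Proof of Proposition 4.2

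The upper bound is (3), whose proof applies to any cost.

**Reduction to $m=n$.** The optimal gain is concave in each marginal separately, by joint convexity of relative entropy. An empirical measure is the average of the empirical measures of its subsamples of a given size, and $\mu=\mathbb E\mu_n$. The expected gain is therefore nondecreasing in each sample size, and we may take $m=n$.

Let $X_1,\dots,X_n$ be the source sample, and write $h_{ij}=h(X_i,Y_j)$. For samples of size two, use the better of the two matchings. This gives

$$V_n\ge\tfrac14\mathbb E|h_{11}+h_{22}-h_{12}-h_{21}|-\varepsilon\log2\ge\tfrac14\mathbb E|h_{11}|-\varepsilon .\tag{13}$$

The last step is Jensen's inequality, conditionally on $(X_1,Y_1)$.

**A coupling of the samples.** We may assume $\eta\le1$. Let $\pi\in\Pi(\mu,\nu)$ have density $\gamma\le N$ and gain $J(\pi)\ge0$. Put

$$\gamma_{ij}=\gamma(X_i,Y_j),\qquad u_i=\frac1n\sum_j\gamma_{ij}-1,\qquad v_j=\frac1n\sum_i\gamma_{ij}-1,\qquad w=\frac1n\sum_iu_i=\frac1n\sum_jv_j .$$

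Let $G$ be the event that all $|u_i|$ and $|v_j|$ are at most $\eta$.

Given $X_1$, $Y_1$ and $X_i$, the terms $\gamma_{ij}$ with $j\ge2$ are independent, lie in $[0,N]$, and have mean one and variance at most $N$. The term $j=1$ contributes at most $N/n\le\eta/2$ to $|u_i|$. By Bernstein's inequality, the conditional probability that $|u_i|>\eta$ is at most $2e^{-n\eta^2/(10N)}=2n^{-10}$. The same holds for the $v_j$, so

$$\mathbb P(G^c\mid X_1,Y_1)\le4n^{-9}.\tag{14}$$

Define

$$z_{ij}=3\eta-u_i-v_j+w,\qquad g_{ij}=\frac{\gamma_{ij}+z_{ij}}{1+3\eta}.$$

Every row and column of $g$ has average one. On $G$ we have $0\le z_{ij}\le6\eta$, so $g$ is nonnegative. We couple the samples with weights $g_{ij}/n^2$ on $G$, and independently on $G^c$.

**The linear term.** Since $h$ has mean zero in each variable, $\mathbb E[h_{11}\gamma_{ij}]=0$ unless $i=j=1$. Therefore

$$\mathbb E[h_{11}g_{11}]=\frac{(1-1/n)^2}{1+3\eta}\int h\,d\pi .$$

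We always have $|g_{11}-1|\le8n$. By (13) and (14), switching to the independent coupling on $G^c$ changes this expectation by at most $32n^{-8}\,\mathbb E|h_{11}|\le128n^{-8}(V_n+\varepsilon)$.

**The entropy.** The function $\Phi(t)=t\log t-t+1$ is convex and nonnegative, and it is at most $1$ on $[0,2]$. Hence, on $G$,

$$\Phi(g_{ij})\le\frac{\Phi(\gamma_{ij})+3\eta\,\Phi(z_{ij}/(3\eta))}{1+3\eta}\le\frac{\Phi(\gamma_{ij})+3\eta}{1+3\eta}.$$

The expected mutual information of our coupling is thus at most $(I(\pi)+3\eta)/(1+3\eta)$.

Now use $\int h\,d\pi=J(\pi)+\varepsilon I(\pi)$ and $I(\pi)\le\log N$. We obtain

$$V_n\ge\frac{(1-1/n)^2J(\pi)-2\varepsilon(\log N)/n-3\eta\varepsilon}{1+3\eta}-128n^{-8}(V_n+\varepsilon).$$

Both $1/n$ and $(\log N)/n$ are at most $\eta$. Rearranging and taking the supremum over $\pi$ proves the claim. ∎

### B.2 Proof of Proposition 4.3

Put $N=1+be^R/\delta$.

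**The dual of the capacity problem.** For $\psi\in L^\infty(\nu)$, define

$$\phi(x)=\sup\Big\{\int q\,(x\cdot y-\psi-\varepsilon\log q)\,d\nu:\ 0\le q\le N,\ \int q\,d\nu=1\Big\},\tag{15}$$

and set $v(\psi)=\int\phi\,d\mu+\int\psi\,d\nu$. The function $\phi$ is a supremum of affine functions with bounded slopes, so it is convex and Lipschitz. A countable subfamily has the same supremum, so near-maximizers can be chosen measurably in $x$. The same remark applies to $H_R(\phi,\cdot)$.

The densities $0\le\gamma\le N$ with first marginal $\mu$ form a weakly compact convex subset of $L^1(\mu\otimes\nu)$. Apply the minimax theorem on this set, with $\psi$ enforcing the second marginal. It gives $\mathrm{Cap}(N)=\inf_\psi v(\psi)$. So it suffices to prove, for each $\psi$, that

$$D_R(\phi)\le(1+\delta)\,v(\psi)+\varepsilon\log b .\tag{16}$$

**Replacing measures by level sets.** Fix $s>0$. Choose $\rho_y$ measurably so that $K(\rho_y)\le R$ and $\rho_y$ attains $H_R(\phi,y)$ to within $s$. Put

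$$E_y=\Big\{x:\ x\cdot y-\phi(x)\ge\int(x'\cdot y-\phi(x'))\,d\rho_y(x')\Big\},\qquad g(x,y)=\frac{\mathbf 1_{E_y}(x)}{\mu(E_y)}.$$

The function $x\mapsto x\cdot y-\phi(x)$ is concave. By Lemma C.1, $-\log\mu(E_y)\le K(\rho_y)+\log b$. Hence $g\le be^R$, and

$$H_R(\phi,y)\le\int g\,(x\cdot y-\phi-\varepsilon\log g)\,d\mu+\varepsilon\log b+s .$$

Since $\int g(\cdot,y)\,d\mu=1$ for every $y$, integrating in $y$ gives

$$D_R(\phi)\le v(\psi)+\iint g\,(x\cdot y-\psi-\phi-\varepsilon\log g)\,d\nu\,d\mu+\varepsilon\log b+s .\tag{17}$$

**Testing the definition of $\phi$.** Fix $x$, and put $r=r(x)=\int g(x,\cdot)\,d\nu$. The function $q=(g(x,\cdot)+\delta)/(r+\delta)$ is admissible in (15). By convexity of entropy,

$$(r+\delta)\int q\log q\,d\nu\le\int g\log g\,d\nu-r\log r .$$

Insert $q$ into (15), multiply by $r+\delta$, and recall that $\nu$ is centered. This gives

$$\int g\,(x\cdot y-\psi-\phi(x)-\varepsilon\log g)\,d\nu\le\delta\Big(\phi(x)+\int\psi\,d\nu\Big)-\varepsilon\,r\log r .$$

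Since $\int r\,d\mu=1$, Jensen's inequality gives $\int r\log r\,d\mu\ge0$. The double integral in (17) is therefore at most $\delta v(\psi)$. Letting $s\to0$ proves (16). ∎

### B.3 Proof of Proposition 4.5

Fix a convex Lipschitz function $\phi$, and use the notation of Appendix A. The function $K_y(\theta)=K(\Gamma_y^\theta)$ is continuous on $\mathbb R^d\times(0,\infty)$. It is nonincreasing in $\theta$ and tends to zero as $\theta\to\infty$. Let $\bar\theta$ be a median, under $\nu$, of

$$\theta(y)=\varepsilon\vee\inf\{\theta>0:\ K_y(\theta)\le R\}.$$

Put $\theta_0=(\vartheta_{2R}+\varepsilon)/2>0$. We begin with two observations.

First, $\Gamma_y^\theta$ is $\sigma^{-2}$-strongly log-concave. It therefore satisfies Talagrand's inequality $W_2^2(\rho,\Gamma^\theta_y)\le2\sigma^2\,\mathrm{KL}(\rho\|\Gamma_y^\theta)$ (Bakry, Gentil and Ledoux, 2014). For fixed $\rho$ with $K(\rho)<\infty$, it follows that

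$$\big\|\nabla_y\mathrm{KL}(\rho\|\Gamma_y^\theta)\big\|=\frac1\theta\Big\|\int x\,d(\Gamma_y^\theta-\rho)\Big\|\le\frac\sigma\theta\sqrt{2\,\mathrm{KL}(\rho\|\Gamma_y^\theta)} .$$

So for each $a\ge0$, the function $y\mapsto(\mathrm{KL}(\rho\|\Gamma_y^\theta)+a)^{1/2}$ is Lipschitz with constant $\sigma/(\sqrt2\,\theta)$. The same is true of any infimum of such functions.

Second, suppose $f$ has this Lipschitz constant and vanishes on a set of $\nu$-measure at least $1/2$. Cauchy–Schwarz gives $(\int f\,d\nu)^2\le\frac12\int f^2\,d\nu$, and so

$$\int f^2\,d\nu\le2\,\mathrm{Var}_\nu(f)\le\sigma^2\omega^2/\theta^2 .\tag{18}$$

In both cases below we use weak duality in the form $U(\theta)\le\int\phi\,d\mu+\int\psi_\theta\,d\nu$.

**Case 1: $\bar\theta\ge\theta_0$.** Take $\theta=\bar\theta$, and define

$$\ell(y)=\inf_{K(\rho)\le R}\big\{\mathrm{KL}(\rho\|\Gamma_y^\theta)+(1-\varepsilon/\theta)(R-K(\rho))\big\}.$$

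By (11), $\psi_\theta(y)+(\theta-\varepsilon)R=H_R(\phi,y)+\theta\,\ell(y)$.

The function $\sqrt\ell$ is Lipschitz by the first observation, and it vanishes where $K_y(\theta)=R$. Since $K_y(\theta)$ is continuous in $y$, the two functions

$$f_+=\sqrt\ell\;\mathbf 1\{K_y(\theta)>R\},\qquad f_-=\sqrt\ell\;\mathbf 1\{K_y(\theta)<R\}$$

have the same Lipschitz bound.

The function $f_+$ vanishes on $\{\theta(y)\le\bar\theta\}$. If $\bar\theta>\varepsilon$, then $f_-$ vanishes on $\{\theta(y)\ge\bar\theta\}$. If $\bar\theta=\varepsilon$, then $f_-$ vanishes identically. So (18) applies to both, and $\int\ell\,d\nu\le2\sigma^2\omega^2/\theta^2$. By (8),

$$A(R)\le D_R(\phi)+\theta\int\ell\,d\nu\le D_R(\phi)+2\sigma^2\omega^2/\theta_0 .$$

**Case 2: $\bar\theta<\theta_0$.** Define $\ell(y)=\inf_{K(\rho)\le R}\mathrm{KL}(\rho\|\Gamma_y^{\theta_0})$. This function vanishes on $\{\theta(y)\le\bar\theta\}$, so (18) applies to $\sqrt\ell$. Since $\theta_0\ge\varepsilon$, (11) gives $\psi_{\theta_0}(y)\le H_R(\phi,y)+\theta_0\ell(y)$. Hence

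$$U(\theta_0)\le D_R(\phi)+\sigma^2\omega^2/\theta_0 .$$

Apply (8) first at $\vartheta_{2R}$, where it is an equality for the budget $2R$, and then at $\theta_0$:

$$A(R)\le A(2R)-(\vartheta_{2R}-\varepsilon)R\le U(\theta_0)+2R(\theta_0-\varepsilon)-(\vartheta_{2R}-\varepsilon)R=U(\theta_0).$$

Since $\theta_0\ge\vartheta_{2R}/2$, both cases give $A(R)\le D_R(\phi)+4\sigma^2\omega^2/\vartheta_{2R}$. Taking the infimum over $\phi$ completes the proof. ∎

### B.4 Proof of Corollary 4.7

The Gaussian Poincaré inequality gives (A) with $\sigma=\omega=1$. It also gives $\int\|y\|^2\,d\nu\le d$ after centering.

Let $A_0$ denote the function $A$ for $\varepsilon=0$. Talagrand's inequality gives $\|\int x\,d\pi_y\|^2\le2K(\pi_y)$, and so $A(R)\le A_0(R)\le\sqrt{2Rd}$.

For a lower bound, let $X$ and $Z$ be standard Gaussian vectors whose coordinates have correlation $(1-e^{-2R/d})^{1/2}$. The pair $(X,T(Z))$ has mutual information at most $R$. For $R\le d$, this gives

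$$A_0(R)\ge ad\,(1-e^{-2R/d})^{1/2}\ge\tfrac a2\sqrt{Rd}.$$

By (8), $e(R)$ is a supergradient of $A_0$ at $R$; when $e(R)=0$, this follows by letting $\theta\downarrow0$. Comparing $R$ with $0$ and with $32R/a^2$ gives

$$\frac{a^2}{32}\sqrt{\frac{2d}R}\le e(R)\le\sqrt{\frac{2d}R}\qquad\text{for }R\le a^2d/32 .$$

Apply this at $R=L$ and $R=2L$. With $\theta=\varepsilon\vee\varepsilon_n$, we obtain

$$\frac{\mathcal E}\theta\lesssim\frac{\log L}{a^2}+\frac L{a^4d}\lesssim\frac{\log L}{a^2}.$$

All the claims now follow from Theorem 4.6. ∎

### B.5 Proof of Corollary 5.1

The covariance eigenvalues are $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. Given $R$, choose $\theta$ so that the information in (10), summed over all $j\ge1$, equals $R$. Put $\Delta(R)=2\sum_j\lambda_j(1-r_j)$.

**Asymptotics of $\Delta$.** With $u_j=\pi(j-\frac12)\sqrt\theta$, we have $u_j^2=(1-r_j^2)/r_j$. Let $r=r(u)$ be the function defined by this relation. Both $R$ and $\Delta(R)$ are given by Riemann sums of monotone integrable functions of $u$. As $\theta\to0$, integration by parts gives

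$$R\sim\frac1{\pi\sqrt\theta}\int_0^\infty-\tfrac12\log(1-r^2)\,du=\frac M{\pi\sqrt\theta},\qquad\Delta(R)\sim\frac{2\sqrt\theta}\pi\int_0^\infty\frac{1-r}{u^2}\,du=\frac{2M\sqrt\theta}\pi .$$

Thus $\Delta(R)\sim2M^2/(\pi^2R)$.

**Lower bound.** Project onto the first $d$ eigenvectors and take $\varepsilon=0$. The expected squared distance is then $2(\sum_{j\le d}\lambda_j-V_n)$. As $d\to\infty$, it converges to the infinite-dimensional quantity, because $\sum_j\lambda_j<\infty$. By (8) and (10), $V_n\le A(L)\le\sum_{j\ge1}\lambda_jr_j$, where the $r_j$ correspond to $R=L$. This gives the lower bound $\Delta(L)$.

**Upper bound.** Let $\pi'$ be the Gaussian coupling of the first $d$ coordinates whose correlations correspond to $R=L-2L^{2/3}$. Then

$$K(\pi'_y)\le R+\frac12\sum_{j\le d}r_j^2\Big(\frac{y_j^2}{\lambda_j}-1\Big),\qquad\sum_jr_j^4\le\sum_jr_j^2\le2R .$$

By Bernstein's inequality, for large $L$ there is a set $E$ of $\nu$-measure $L^{-8}$ outside which $K(\pi'_y)\le L-L^{2/3}$.

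For $y\in E$, replace $\pi'_y$ by its average over $E$. This preserves both marginals, and the new conditional law has relative entropy at most $8\log L$. By Hölder's inequality, the gain changes by $O(L^{-4})$, uniformly in $d$. Hence

$$S(L-L^{2/3})\ge\sum_{j\le d}\lambda_jr_j-O(L^{-4}).$$

Apply (5) with the budget $L-L^{2/3}$, for which $\delta=o(1/L)$, and let $d\to\infty$. This gives the upper bound $\Delta(L-2L^{2/3})+o(1/L)$. The argument applies to both $m=\infty$ and $m=n$. ∎

## C A technical lemma

The following estimate is related to the concentration of information for log-concave measures (Bobkov and Madiman, 2011). It requires no concentration of $u$ under $\rho$.

**Lemma C.1.** *Let $\mu$ be log-concave and let $u:\mathbb R^d\to\mathbb R$ be concave. If $K=\mathrm{KL}(\rho\|\mu)<\infty$ and $u\in L^1(\rho)$, then*

$$\mu\Big(u\ge\int u\,d\rho\Big)\ge\frac{e^{-K}}{e^2(K+2)} .$$

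*Proof.* Put $\Lambda(t)=-\log\mu(u\ge t)$. For $s\in[0,1]$, concavity of $u$ gives

$$(1-s)\{u\ge t_0\}+s\{u\ge t_1\}\subseteq\{u\ge(1-s)t_0+st_1\}.$$

Since $\mu$ is log-concave, $\Lambda$ is convex.

The definition of $\Lambda$ gives $\mu(\Lambda(u)\ge z)\le e^{-z}$ for all $z\ge0$. Therefore $\int e^{\lambda\Lambda(u)}\,d\mu\le(1-\lambda)^{-1}$ for $\lambda\in(0,1)$. By Jensen's inequality and the Gibbs variational formula,

$$\Lambda\Big(\int u\,d\rho\Big)\le\int\Lambda(u)\,d\rho\le\frac1\lambda\Big(K+\log\frac1{1-\lambda}\Big).$$

For $\lambda=(K+1)/(K+2)$, the right side is at most $K+\log(K+2)+2$. ∎
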